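# Pairwise Stochastic Approximation for Ordinal Factor Analysis with Any Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling pairs of items reduces the cost of fitting ordinal factor models by pairwise likelihood, but the theory of the resulting stochastic estimator keeps the number of items $p$ fixed. We give a theory that is uniform in $p$. We assume a fixed number of factors, boundedly many response categories, parameters away from the boundary and a uniform identifiability condition. From a root-$n$ consistent starting value, a projected version of the estimator with small enough steps is coordinatewise asymptotically normal, and equivalent to the pairwise likelihood estimator, as soon as the number of sampled pairs per item diverges. No relation between $p$ and the sample size $n$ is required. The starting value can be computed from $O(p)$ bivariate tables when suitable marker items are known. Conversely, as $n,p\to\infty$, no procedure that reads only $O(p)$ tables is equivalent to the pairwise likelihood estimator, even if it selects them adaptively. Our expansion also corrects the published covariance of the optimisation noise.

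**Keywords:** item factor analysis, composite likelihood, diverging dimension, stochastic gradient descent, query complexity

## 1 Introduction

Pairwise likelihood fits a factor model for $p$ ordinal items through their $P=p(p-1)/2$ bivariate tables (Katsikatsou et al., 2012). It needs only two-dimensional integrals, but its cost is quadratic in $p$. Papageorgiou and Moustaki (2018) reduce the cost by selecting pairs before estimation, and Mazo et al. (2023) by sampling pairs for each observation.

Alfonzetti, Bellio, Chen and Moustaki (2025), henceforth ABCM, draw new pairs at every step of a stochastic gradient algorithm and average the iterates. Building on Alfonzetti et al. (2023), they state that this average is asymptotically normal and equivalent to the pairwise maximum likelihood (PML) estimator when the sample size and the number of iterations diverge. They also give a covariance correction for the optimisation noise. Since $p$ is fixed in their analysis, it does not show whether subsampling reduces the quadratic cost.

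Frazier et al. (2026) and Mendes (2026) study averaged stochastic gradient estimators for latent variable likelihoods, also with a fixed number of parameters. Li et al. (2025) give moment and concentration bounds for constant-step stochastic gradient descent in high dimension. For factor models with diverging $p$, Bai and Li (2012) treat linear models. Cui and Xu (2026) establish normality and efficiency of marginal maximum likelihood in nonlinear models, assuming $n^c\le p\le n^C$ and a further rate condition. These results do not cover pairwise likelihood or the number of tables it requires.

We improve the result of ABCM in three ways, under the assumptions of Section 2 and the conditions on the algorithm in Section 3.

1. We expand both the PML estimator and the stochastic estimator, with coordinatewise remainders that do not depend on $p$. From a root-$n$ consistent start, normality and equivalence hold when the number of sampled pairs per item diverges, however slowly.
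2. We prove that this requirement cannot be weakened by any algorithm that accesses the data through bivariate tables. With known marker items and $n,p\to\infty$, equivalence is attainable from $N$ tables if and only if $N/p\to\infty$.
3. We identify the leading term of the optimisation error. Its covariance differs from the one in ABCM.

Section 2 gives the model and assumptions, Section 3 the algorithm and its expansion, and Section 4 the lower bound. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Problem Setting

### 2.1 The ordinal factor model

Let $Y^*=\Lambda\xi+\delta_Y$, where $\xi\sim N_q(0,\Sigma)$ and $\Sigma$ is a correlation matrix. The errors $\delta_Y$ are centred normal, independent of each other and of $\xi$, and scaled so that each $Y_i^*$ has unit variance. The response $Y_i\in\{1,\dots,m_i\}$ is obtained by cutting $Y_i^*$ at thresholds $\tau_i$. Specified entries of $\Lambda$ are zero. For a pair $e=\{i,j\}$, the underlying correlation is $\rho_e=\lambda_i^\top\Sigma\lambda_j$, where $\lambda_i^\top$ is row $i$ of $\Lambda$.

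We split the parameter into blocks, $\theta=(\theta_0,\theta_1,\dots,\theta_p)$. For $i\ge1$, block $\theta_i$ holds the free loadings and thresholds of item $i$. Block $\theta_0$ holds the factor correlations in any fixed smooth coordinate system, such as the one used by ABCM. With $|\cdot|$ the Euclidean or operator norm, put
$$\|u\|^2=|u_0|^2+\frac2p\sum_{i=1}^p|u_i|^2,\qquad [u]_d=\max_{0\le i\le p}\big(E|u_i|^d\big)^{1/d}.$$

Let $\Theta(\kappa)$ be the set where $\lambda_{\min}(\Sigma)\ge\kappa$, all $\lambda_i^\top\Sigma\lambda_i\le1-\kappa$, and every category of every item has probability at least $\kappa$. Fix $\kappa>0$ and write $\Theta=\Theta(\kappa)$. A *reflection* changes the signs of some factors and leaves the law of $Y$ unchanged.

**Assumption 1.** The $n$ respondents are independent draws from the model at $\theta^*\in\Theta(2\kappa)$. Also $p\ge3$, $m_i\le m$, and every item has a free loading.

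**Assumption 2.** No column of $\Lambda^*$ vanishes, and every $\theta\in\Theta$ has a reflection that satisfies
$$\mu\Big(|\theta_0-\theta_0^*|^2+\frac1p\sum_i|\lambda_i-\lambda_i^*|^2\Big)\le\frac1P\sum_e(\rho_e-\rho_e^*)^2 .$$

The constants $q,m,\kappa,\mu>0$ are fixed, while $p$ and $\theta^*$ may change with $n$. For a single fixed model, Assumption 2 follows by compactness from identifiability up to reflection and nonsingularity of the matrix $H$ below. The next condition implies it for every $p$ (Proposition 1).

**Assumption 3.** Each factor has at least $\max(3,\kappa p)$ items whose only free loading is on that factor and has absolute value at least $\kappa$. Three of them, the *markers*, are known. The factor is oriented so that its first marker loads positively.

### 2.2 Pairwise likelihood

Let $\hat\pi_e$ be the table of relative frequencies of pair $e$, let $\pi_e(\theta)$ be its model counterpart, and put $\ell_e(\theta)=-\hat\pi_e^\top\log\pi_e(\theta)$. The PML estimator $\hat\theta$ is a global minimiser of $\sum_e\ell_e$ over $\Theta$, reflected so as to minimise $\|\hat\theta-\theta^*\|$.

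Let $s_e$ be the score of pair $e$ for one respondent at $\theta^*$, and define
$$H_e=\operatorname{Var}(s_e),\quad H=\sum_eH_e,\quad J=\operatorname{Var}\Big(\sum_es_e\Big),\quad\psi=H^{-1}\sum_es_e .$$
We write $\mathbb P_n$ for the average over respondents.

## 3 Inference Based on Stochastic Approximation with Many Items

Choose a batch size $\nu$, a run length $T$ and a burn-in $B$, and put
$$h=2\nu/p,\qquad T'=T-B,\qquad k=hT' .$$
Thus $k$ is the expected number of sampled pairs containing a given item during the averaging period. The steps are $\gamma_t=\gamma(1+bht)^{-\alpha}$. Given a start $\theta^0$, a radius $r$ and a damping factor $w$, the algorithm is as follows.

1. For $t=1,\dots,T$:
   - (a) Draw a set $W_t$ of $\nu$ distinct pairs uniformly, independently of the data and of earlier draws.
   - (b) Compute $\sum_{e\in W_t}\nabla\ell_e(\theta^{t-1})$ and divide its block $0$ by $w$.
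   - (c) Subtract $\gamma_t$ times this vector from $\theta^{t-1}$.
   - (d) Obtain $\theta^t$ by projecting each block $i$ on the closed ball $\mathcal K_i$ with centre $\theta_i^0$ and radius $r$.
2. Return $\bar\theta=T'^{-1}\sum_{t=B+1}^T\theta^t$.

With $w=1$ and $\alpha=3/4$, this is the recursion of ABCM, with rescaled tuning constants and a different projection. Larger $w$ permits batches of size up to order $p$. Projection on a region around a pilot estimate is also used by Mendes (2026).

Some condition on the start is unavoidable, since the recursion never leaves $\Lambda=0$. We require that $\theta^0\in\Theta$ is a function of the data and that, for a constant $L$,
$$\max_i\Pr(|\theta^0_i-\theta_i^*|>r/2)\le Ln^{-2}.\tag{1}$$
Write $\delta=[\theta^0-\theta^*]_2$. Finally, define the residual scores and their sampled average,
$$\tilde s_e=s_e-H_e\psi,\qquad M=\frac{P}{\nu T'}H^{-1}\sum_{t=B+1}^T\sum_{e\in W_t}\mathbb P_n\tilde s_e .$$

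**Theorem 1.** *Under Assumptions 1 and 2, there are $r_*,\gamma_*>0$, depending only on $q,m,\kappa,\mu$, with the following property. Suppose that (1) holds and that*
$$0<r\le r_*,\quad b>0,\quad0\le\alpha<1,\quad1\le w\le p/2,\quad0<\gamma(1+\nu/w)\le\gamma_*,\quad B\le T/2,\quad k\ge1 .$$
*Then, with $\alpha'=\min(\alpha,1-\alpha)$ and $\delta_B=\delta\exp\{-c(hB)^{1-\alpha}\}$,*
$$[\hat\theta-\theta^*-\mathbb P_n\psi]_2\le\frac Cn,\tag{2}$$
$$[\bar\theta-\hat\theta-M]_1\le C\Big(\frac1n+\frac{k^{-\alpha'/2}}{\sqrt{nk}}+\frac{\delta_B}{k}\Big).\tag{3}$$
*The term $M$ has mean zero given the data, satisfies $[M]_2\le C(nk)^{-1/2}$, and has covariance*
$$\operatorname{Var}(M)=\frac1{nT'}\frac{P(P-\nu)}{\nu(P-1)}H^{-1}KH^{-1},\qquad K=\sum_e\operatorname{Var}(\tilde s_e).\tag{4}$$
*The constants $c,C>0$ depend only on $q,m,\kappa,\mu,r,\gamma,b,\alpha,L$.*

In particular, the constants do not depend on $n$ or $p$. The covariance given by ABCM, with the burn-in taken into account, is
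$$\Omega_n=\frac1nH^{-1}JH^{-1}+\frac1{nT'}\frac{P(P-\nu)}{\nu(P-1)}H^{-1}(H-J/P)H^{-1}.\tag{5}$$

**Corollary 1.** *In the setting of Theorem 1, keep $r,\gamma,b,\alpha,L$ fixed and let $n\to\infty$, with $p=p_n\ge3$ arbitrary. If $k\to\infty$ and $\sqrt n\,\delta_B/k\to0$, then $\sqrt n\,[\bar\theta-\hat\theta]_1\to0$. For any sets $I=I_n$ of coordinates, of fixed size,*
$$\{(\Omega_n)_{II}\}^{-1/2}(\bar\theta-\theta^*)_I\ \xrightarrow{d}\ N(0,\mathrm{Id}).$$
*The limit is unchanged if the second term of (5) is omitted or replaced by (4), or if $\bar\theta$ is replaced by $\hat\theta$.*

The condition on $\delta_B$ holds without burn-in when $\delta=O(n^{-1/2})$. For any start satisfying (1), it holds once $hB$ exceeds a large multiple of $(\log n)^{1/(1-\alpha)}$.

**Proposition 1.** *(a) Assumptions 1 and 3 imply Assumption 2. Under them, for each fixed $r>0$, a start satisfying (1) with $\delta\le Cn^{-1/2}$ can be computed from at most $2qp$ tables.*

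*(b) In the setting of Theorem 1, with fixed $r,\gamma,b,\alpha,L$, suppose that $\alpha>1/2$, $\delta=O(n^{-1/2})$, $p=o(n)$ and $k^{1-\alpha}=O(n)$. Then, with probability tending to one, step (d) never changes an iterate.*

Under (b), therefore, equivalence in probability and normality also hold with the original projection of ABCM, which acts only when a residual variance becomes negative.

Confidence intervals need not involve $H$ or $J$. Split the respondents into a fixed number of equal groups and run the algorithm independently on each. Under Corollary 1, the group estimates of a coordinate are asymptotically independent normal variables with a common variance, so their Student interval is asymptotically exact, as in Ibragimov and Müller (2010).

We next compare (4) with (5). The matrix $H-J/P$ measures the dispersion of the pair scores at $\theta^*$. The iterates fluctuate around $\hat\theta$, however, and moving from $\theta^*$ to $\hat\theta$ changes each empirical pair score by a quantity of its own order $n^{-1/2}$. The matrix $K$ accounts for this change.

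For example, take three binary items and one factor, with nonzero loadings. The six parameters then locally parameterise all triples of tables with compatible margins. Hence, for every response pattern, there is one vector $u$ such that the indicator table of each pair equals $\pi_e(\theta^*)+\nabla\pi_e(\theta^*)u$. This gives $s_e=H_eu$ and $\psi=u$, so $K=0$. With $\nu=1$, $0<\alpha<1$, $\delta=O(n^{-1/2})$ and $1\ll T\ll n$, (3) yields $\sqrt{nT}(\bar\theta-\hat\theta)\to0$ in probability. Formula (5) instead predicts a nonzero limiting covariance, since $3H-J=\sum_{e<e'}\operatorname{Var}(s_e-s_{e'})\ne0$. The discrepancy does not affect the first-order limit.

## 4 The Number of Tables Required

Consider any procedure that accesses the data only by requesting tables $\hat\pi_e$. It may randomise, choose each request in the light of earlier answers, and use unlimited computation. It may even know $\theta^*$. Denote its output by $\tilde\theta$. For each item, select one free loading and call it $\lambda_{i\bullet}$.

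**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $n,p\to\infty$. Let the procedure read at most $kp$ tables, where $k\ge1$ is an integer. There is $c>0$, depending only on $q,m,\kappa,\mu$, such that*
$$\liminf\ \frac1p\sum_{i=1}^p\Pr\big(|\tilde\lambda_{i\bullet}-\hat\lambda_{i\bullet}|>c\,\sigma/\sqrt n\big)\ge\frac14$$
*in each of the following cases:*

*(a) $k$ is fixed, $p$ grows at any rate, and $\sigma=m^{-4k}$;*

*(b) $k=o(\min\{p,\log n\})$, $k^3\log p=o(n)$, and $\sigma=k^{-1/2}$.*

Call $\tilde\theta$ *equivalent* to $\hat\theta$ if $\max_i\Pr(\sqrt n\,|\tilde\theta_i-\hat\theta_i|>\varepsilon)\to0$ for every $\varepsilon>0$.

**Corollary 2.** *Under Assumptions 1 and 3, let $n,p\to\infty$. A procedure that reads at most $N$ tables and is equivalent to $\hat\theta$ exists if and only if $N/p\to\infty$.*

For sufficiency, use Proposition 1(a) and Corollary 1 with $\nu=w=1$, $B=0$ and $T=N-2qp$. For necessity, apply Theorem 2(a) along a subsequence on which $N/p$ is bounded.

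With a budget of $kp$ tables and $k>2q$, this algorithm has error $O\{(nk)^{-1/2}+n^{-1}\}$ in each coordinate. Its rate is therefore optimal in the range of Theorem 2(b). Forming its tables takes $O(npk)$ operations, against order $np^2$ for all the tables.

## 5 Conclusions

Under our assumptions, the number of tables needed to reproduce the PML estimator is determined by the number of items: a diverging number per item is sufficient and, when $p\to\infty$, necessary. The sample size does not enter this threshold.

The theory keeps the number of factors fixed, so it does not describe designs that add factors with only a few items each. The bounds $r_*$ and $\gamma_*$ are not evaluated numerically, and we report no simulations. Theorem 2 concerns the distance to $\hat\theta$. It does not exclude a cheap estimator with a different, possibly smaller, variance. The rate $(nk)^{-1/2}$ is proved optimal only in the range stated there.

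## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2023). When composite likelihood meets stochastic approximation. arXiv:2310.04165.

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2025). Pairwise stochastic approximation for confirmatory factor analysis of categorical data. *British Journal of Mathematical and Statistical Psychology 78*, 22–43.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Third Berkeley Symposium 5*, 111–150.

Bai, J. and K. Li (2012). Statistical analysis of factor models of high dimension. *Annals of Statistics 40*, 436–465.

Cui, C. and G. Xu (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Frazier, D. T., R. Loaiza-Maya, and D. Nibbering (2026). Scalable likelihood-based inference for limited dependent variable models. arXiv:2608.13851.

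Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics 28*, 453–468.

Katsikatsou, M., I. Moustaki, F. Yang-Wallentin, and K. G. Jöreskog (2012). Pairwise likelihood estimation for factor analysis models with ordinal data. *Computational Statistics and Data Analysis 56*, 4243–4258.

Li, J., Z. Lou, J. Schmidt-Hieber, and W. B. Wu (2025). Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013.

Mazo, G., D. Karlis, and A. Rau (2023). A randomized pairwise likelihood method for complex statistical inferences. *Journal of the American Statistical Association*, doi:10.1080/01621459.2023.2257367.

Mendes, E. F. (2026). Inference at a computational budget for integrated likelihood models. arXiv:2612.23338.

Moulines, E. and F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *Advances in Neural Information Processing Systems 24*.

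Papageorgiou, I. and I. Moustaki (2018). Sampling of pairs in pairwise likelihood estimation for latent variable models with categorical observed variables. *Statistics and Computing 29*, 351–365.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization 30*, 838–855.

## Appendix A Asymptotics

The averaging identity below is that of Polyak and Juditsky (1992), and the moment recursion is of the kind used by Moulines and Bach (2011). Uniformity in $p$ comes from the fact that each item interacts with the others only through averages. The positive constants $c,C$ may change between occurrences. The constants $c_0,C_0$ depend only on $q,m,\kappa,\mu$.

### A.1 Curvature

For $i\ge1$, let $\operatorname{av}_i$ denote the average over pairs containing $i$, and let $\operatorname{av}_0$ be the average over all pairs. Put $\omega_0=1$ and $\omega_i=2/p$, so that $\sum_i\omega_i=3$. Define
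$$\langle u,v\rangle=\sum_i\omega_iu_i^\top v_i,\qquad\|u\|_1=\sum_i\omega_i|u_i|,\qquad\|u\|_{-i}^2=\sum_{j\ne i}\omega_j|u_j|^2 .$$
For $e=\{i,j\}$ write $u_e=(u_0,u_i,u_j)$. Then $\operatorname{av}_0|u_e|^2=\|u\|^2$ and $\operatorname{av}_i|u_e|^2\le|u_i|^2+\|u\|_{-i}^2$. Set
$$G_i(\theta)=\operatorname{av}_i\nabla_i\ell_e(\theta),\qquad(Au)_i=\operatorname{av}_i(H_eu)_i,\qquad\bar s_i=\operatorname{av}_i(s_e)_i .$$
Thus $A=P^{-1}\operatorname{diag}(\omega)^{-1}H$ and $\psi=A^{-1}\bar s$. Let $A_i$ be the $i$th diagonal block of $A$.

On $\Theta(\kappa/2)$, the parameters of a pair range over one of finitely many compact sets. Cell probabilities are therefore bounded below and have bounded derivatives up to order three. With $\epsilon_e=|\hat\pi_e-\pi_e(\theta^*)|$, we have $E\epsilon_e^4\le Cn^{-2}$, $|\mathbb P_ns_e|\le C\epsilon_e$, and
$$\begin{aligned}\nabla\ell_e(\theta)&=-\mathbb P_ns_e+H_e(\theta-\theta^*)+O(|\theta_e-\theta_e^*|^2+\epsilon_e^2),\\ \nabla^2\ell_e(\theta)&=H_e+O(|\theta_e-\theta_e^*|+\epsilon_e).\end{aligned}\tag{6}$$

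Fix $r_0>0$, depending only on $q,m,\kappa$, with two properties. First, moving each block of a point of $\Theta$ by at most $r_0$ gives a point of $\Theta(\kappa/2)$. Second, after moving blocks $0$ and $i$ of $\theta^*$ by at most $r_0$, the constraints of $\Theta$ on these blocks hold strictly.

Let $D_e(\theta)=|\pi_e(\theta)-\pi_e(\theta^*)|$. The margins determine the thresholds in a Lipschitz way. The derivative of cell $(1,1)$ in $\rho_e$ is a bivariate normal density, which is bounded below. Hence, for $e=\{i,j\}$,
$$D_e(\theta)^2\ge c\{|\tau_i-\tau_i^*|^2+|\tau_j-\tau_j^*|^2+(\rho_e-\rho_e^*)^2\}.\tag{7}$$
By Assumption 2, the reflection of $\theta\in\Theta$ nearest to $\theta^*$ therefore satisfies
$$\operatorname{av}_0D_e(\theta)^2\ge c\|\theta-\theta^*\|^2.\tag{8}$$

**Lemma 1.** *We have $\langle u,Au\rangle\ge c_0\|u\|^2$, $A_i\succeq c_0\mathrm{Id}$, and*
$$|(Au)_i-A_iu_i|\le C_0\sum_{j\ne i}\omega_j|u_j|,\qquad|(A^{-1}x)_i-A_i^{-1}x_i|\le C_0\|x\|_1 .$$
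*Consequently $[A^{-1}x]_d\le C[x]_d$ for $d\ge1$, and the blocks of $\psi$ are uniformly bounded.*

*Proof.* Apply (8) to $\theta^*+tu$ and let $t\to0$. For small $t$ the nearest reflection is the identity, because no column of $\Lambda^*$ vanishes. Since $u^\top H_eu\ge|\nabla\pi_e(\theta^*)u|^2$, the first claim follows. Taking $u$ supported on one block gives the second. The third holds because $H_e$ is bounded and supported on the blocks of $e$.

Write $A=A^d+A^o$, with $A^d$ its block-diagonal part. Then $A^{-1}x=(A^d)^{-1}x-z$, where $Az=y$ and $y=A^o(A^d)^{-1}x$. The third claim gives $\max_i|y_i|\le C\|x\|_1$, and the first then gives $\|z\|\le C\|x\|_1$. The equation $A_iz_i=y_i-(A^oz)_i$ now yields $|z_i|\le C\|x\|_1$. The last assertions follow from Minkowski's inequality and the boundedness of $\bar s_i$. ∎

### A.2 The PML estimator

Let $\hat u=\hat\theta-\theta^*$. The difference $\ell_e(\theta)-\ell_e(\theta^*)$ is a Kullback–Leibler divergence, of order $D_e^2$, plus a term bounded by $C\epsilon_eD_e$. Hence
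$$cD_e^2-C\epsilon_e^2\le\ell_e(\theta)-\ell_e(\theta^*)\le C(D_e^2+\epsilon_e^2).\tag{9}$$
Comparing $\hat\theta$ with $\theta^*$ and using (8) gives $\|\hat u\|^2\le C\operatorname{av}_0\epsilon_e^2$.

Fix $i\ge1$ and suppose that $|\hat u_0|\le r_0$. Replacing $\hat\theta_i$ by $\theta_i^*$ gives a point of $\Theta$ and changes only the pairs containing $i$. Comparison with this point, through (9), gives
$$\operatorname{av}_iD_e(\hat\theta)^2\le C(\|\hat u\|^2+\operatorname{av}_i\epsilon_e^2).$$
Moreover,
$$\rho_{ij}(\hat\theta)-\rho^*_{ij}=(\hat\lambda_i-\lambda_i^*)^\top\Sigma^*\lambda_j^*+O(|\hat u_0|+|\hat u_j|).$$
Assumption 2, applied to small changes of $\lambda_i$ alone, shows that the mean square of the first term over $j\ne i$ is at least $c|\hat\lambda_i-\lambda_i^*|^2$. With (7), we obtain
$$|\hat u_i|^2\le C(\operatorname{av}_0\epsilon_e^2+\operatorname{av}_i\epsilon_e^2).$$
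This also holds when $|\hat u_0|>r_0$, since then $|\hat u_i|\le C\le C'\|\hat u\|$. Therefore
$$[\hat u]_4\le Cn^{-1/2}.\tag{10}$$

When $p$ is very large, some items may lie on the boundary of $\Theta$, so $G(\hat\theta)$ need not vanish. Let $O_j$ indicate that $|\hat u_j|\ge r_0$; then $EO_j\le Cn^{-2}$. The blocks of $G$ are bounded, and $G_i(\hat\theta)=0$ for $i\ge1$ when $O_0=O_i=0$.

For block $0$, suppose that $O_0=0$ and move $\theta_0$ in any unit direction. At the same time, rescale each $\lambda_j$ with $\hat\lambda_j^\top\hat\Sigma\hat\lambda_j=1-\kappa$ so as to preserve this equality. These items have $O_j=1$, and their velocities are bounded. The curve stays in $\Theta$ for small displacements of either sign, so the derivative of $\operatorname{av}_0\ell_e$ along it is zero. Hence $|G_0(\hat\theta)|\le C\sum_j\omega_jO_j$, a bound that is trivial when $O_0=1$. Altogether,
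$$[G(\hat\theta)]_2\le C/n.\tag{11}$$

By (6), (10) and (11), $[A\hat u-\mathbb P_n\bar s]_2\le C/n$. Lemma 1 now gives (2).

### A.3 The iterates

Take $r\le r_0$, so that $\mathcal K=\prod_i\mathcal K_i\subset\Theta(\kappa/2)$. Let $\theta^\circ$ be the blockwise projection of $\hat\theta$ on $\mathcal K$. Let $I_i$ indicate that $|\theta_i^0-\theta_i^*|>r/2$ or $|\hat u_i|>r/4$. Then $EI_i\le Cn^{-2}$. If $I_i=0$, then $\theta_i^\circ=\hat\theta_i$, and this point lies within $3r/4$ of $\theta^0_i$. With $z_e=\epsilon_e+|\theta_e^\circ-\theta_e^*|$, it follows that
$$[\theta^\circ-\hat\theta]_2+[G(\theta^\circ)]_2\le C/n,\qquad Ez_e^4\le Cn^{-2}.\tag{12}$$

For $\theta\in\mathcal K$ and $v=\theta-\theta^\circ$, (6) gives
$$\begin{aligned}|\nabla\ell_e(\theta)|&\le C_0(|v_e|+z_e),\\|\nabla\ell_e(\theta)-\nabla\ell_e(\theta^\circ)-H_ev|&\le C_0|v_e|(|v_e|+z_e).\end{aligned}\tag{13}$$
Since $|v_e|\le4r$, we have $|v_e|(|v_e|+z_e)\le5r|v_e|+4z_e^2$. Put $\beta_i=|G_i(\theta^\circ)|+\operatorname{av}_iz_e^2$, so that $[\beta]_2\le C/n$. Then
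$$|G_i(\theta)-(Av)_i|\le C_0\{r(|v_i|+\|v\|_{-i})+\beta_i\}.$$
For $r_*$ small enough, Lemma 1 and Young's inequality give, with adjusted constants,
$$\begin{aligned}\langle v,G(\theta)\rangle&\ge c_0\|v\|^2-C_0\|\beta\|^2,\\ v_i^\top G_i(\theta)&\ge c_0|v_i|^2-C_0(\|v\|_{-i}^2+\beta_i^2).\end{aligned}\tag{14}$$

Set $h_i=h$ for $i\ge1$ and $h_0=\nu/w$. Then $h\le h_i\le\nu\omega_i$ and $\gamma_t(1+h_i)\le\gamma_*$. Let $E_{t-1}$ condition on the data and on $W_1,\dots,W_{t-1}$. For vectors $x_e$ supported on the blocks of $e$ and known at time $t-1$, define
$$\mathcal D_t[x]_i=(\nu\omega_i)^{-1}\sum_{e\in W_t}(x_e)_i-\operatorname{av}_i(x_e)_i .$$
The variance formula for sampling without replacement is
$$\operatorname{Var}_{t-1}\Big(\sum_{e\in W_t}x_e\Big)=\frac{\nu(P-\nu)}{P(P-1)}\sum_e(x_e-\operatorname{av}_0x)(x_e-\operatorname{av}_0x)^\top.\tag{15}$$
Thus
$$E_{t-1}\mathcal D_t[x]=0,\qquad E_{t-1}|\mathcal D_t[x]_i|^2\le h_i^{-1}\operatorname{av}_i|x_e|^2.\tag{16}$$

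Write $v^t=\theta^t-\theta^\circ$ and $g^t=G(\theta^{t-1})+\mathcal D_t[\nabla\ell(\theta^{t-1})]$. Before projection, the new error is $\tilde v_i^t=v_i^{t-1}-\gamma_th_ig_i^t$. Projection gives $|v_i^t|\le|\tilde v_i^t|$, because $\theta_i^\circ\in\mathcal K_i$.

**Lemma 2.** *For $\gamma_*$ small enough,*
$$x_t:=[v^t]_2\le C\big\{(\gamma_t/n)^{1/2}+n^{-1}+\delta e^{-c(ht)^{1-\alpha}}\big\}.$$

*Proof.* Put $v=v^{t-1}$. By (13) and (16),
$$E_{t-1}|\tilde v_i^t|^2\le|v_i|^2-2\gamma_th_iv_i^\top G_i(\theta^{t-1})+C_0\gamma_*\gamma_th_i(|v_i|^2+\|v\|_{-i}^2)+C\gamma_t^2h_i\operatorname{av}_iz_e^2.\tag{17}$$
Let $Q_t=E\sum_i\omega_i(h/h_i)|v_i^t|^2$, so that $E\|v^t\|_{-0}^2\le Q_t\le E\|v^t\|^2$. Sum (17) with these weights and use the first inequality in (14). For small $\gamma_*$,
$$Q_t\le(1-c_0\gamma_th)Q_{t-1}+C\gamma_th(\gamma_t/n+n^{-2}).\tag{18}$$
The second inequality in (14) gives
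$$E_{t-1}|\tilde v_i^t|^2\le(1-c_0\gamma_th_i)|v_i|^2+C\gamma_th_i(\|v\|_{-i}^2+\beta_i^2+\gamma_t\operatorname{av}_iz_e^2).\tag{19}$$

Define
$$y_t=n^{-1}(t_0+bht)^{-\alpha}+n^{-2}+\delta^2\exp\Big(-\frac{c_0h}2\sum_{s\le t}\gamma_s\Big).$$
As $\alpha<1$, we can choose $t_0\ge1$ so that $b/(t_0+x)\le\frac12c_0\gamma(1+x)^{-\alpha}$ for all $x\ge0$. Then $y_t\ge(1-c_0\gamma_th/2)y_{t-1}$.

Suppose that a sequence satisfies $X_0\le Cy_0$ and $X_t\le(1-c_0a_t)X_{t-1}+Ca_ty_{t-1}$, where $\gamma_th\le a_t\le1/c_0$. Induction gives $X_t\le C'y_t$ with $C'=\max(C,2C/c_0)$. Apply this first to (18), then to the expectation of (19) for $i=0$, and finally to that of (19) for each $i\ge1$. We obtain $x_t^2\le Cy_t$. The lemma follows because $h\sum_{s\le t}\gamma_s\ge c(ht)^{1-\alpha}$ when $ht\ge1$. ∎

### A.4 Averaging

Define the projection correction $\chi^t$ by $v_i^t=v_i^{t-1}-\gamma_th_i(g_i^t+\chi_i^t)$. Then $|\chi_i^t|\le|g_i^t|$. Also $\chi_i^t=0$ unless $I_i=1$ or $|v_i^{t-1}|+\gamma_th_i|g_i^t|>r/4$. Hence
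$$|\chi_i^t|\le C|g_i^t|\,(I_i+|v_i^{t-1}|+h_i|g_i^t|).$$
We have $E_{t-1}|g_i^t|\le\operatorname{av}_i|\nabla\ell_e(\theta^{t-1})|$ and $h_iE_{t-1}|g_i^t|^2\le C\operatorname{av}_i|\nabla\ell_e(\theta^{t-1})|^2$. Put $\zeta^t=G(\theta^{t-1})-Av^{t-1}$. From (12) and (13),
$$[\chi^t]_1+[\zeta^t]_1\le C(n^{-1}+x_{t-1}^2).\tag{20}$$
Also put $R_e^t=\nabla\ell_e(\theta^{t-1})+\mathbb P_n\tilde s_e$. By (2), (6), (12) and the Lipschitz continuity of $\nabla\ell_e$,
$$E|R_e^t|^2\le C(x_{t-1}^2+n^{-2}).\tag{21}$$

The recursion can now be written as
$$(Av^{t-1})_i=\mathcal D_t[\mathbb P_n\tilde s]_i+\frac{v_i^{t-1}-v_i^t}{\gamma_th_i}-\mathcal D_t[R^t]_i-(\zeta_i^t+\chi_i^t).\tag{22}$$
Average over $B<t\le T$ and apply $A^{-1}$, which increases $[\cdot]_1$ by at most a constant factor. Since $\sum_e\tilde s_e=0$, the first term gives exactly $M$. Its stated properties follow from (15), (16) and Lemma 1.

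For the other terms we use $hT\le2k$ and $h\le C$, and we decrease the constant in $\delta_B$ where necessary. Summation by parts and Lemma 2 bound the average of the second term by
$$\frac1k\Big\{\frac{x_B}{\gamma_{B+1}}+\frac{x_T}{\gamma_T}+\sum_{t=B+1}^{T-1}x_t\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\Big\}\le C\Big(\frac{k^{\alpha/2-1}}{\sqrt n}+\frac1n+\frac{\delta_B}k\Big).\tag{23}$$
Indeed, the three parts of $x_t$ contribute at most $C(n\gamma_T)^{-1/2}$, $C(n\gamma_T)^{-1}$ and $C\delta_B$ inside the braces, and $\gamma_T^{-1}\le Ck^\alpha$. For the last part we use $\gamma_{t+1}^{-1}-\gamma_t^{-1}\le Ch$.

Lemma 2 also gives
$$\frac1{T'}\sum_{t=B+1}^Tx_{t-1}^2\le C\Big(\frac{k^{-\alpha}}n+\frac1{n^2}+\frac{\delta_B^2}k\Big).$$
By (16), (21) and the orthogonality of martingale differences, the average of the third term is at most
$$C\big(n^{-1/2}k^{-(1+\alpha)/2}+n^{-1}+\delta_B/k\big).$$
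By (20) and $\delta\le C$, the average of the fourth is at most $C(n^{-1}+\delta_B/k)$.

Finally, the averages of $v^t$ and $v^{t-1}$ differ by $h(v^T-v^B)/k$, which is also bounded by the right side of (23). Together with (12), this proves (3) and completes the proof of Theorem 1. ∎

### A.5 Proof of Corollary 1

By Theorem 1, $\sqrt n\,[\bar\theta-\hat\theta]_1\to0$ and $\sqrt n\,[\bar\theta-\theta^*-\mathbb P_n\psi]_1\to0$. We show that $\operatorname{Var}(\psi_I)$ is bounded below, by the Cramér–Rao argument for the complete data $(\xi,Y)$.

Let $\dot l_v$ be the complete-data score in direction $v$. Its conditional mean given the responses to $e$ is $v^\top s_e$. Hence
$$E(s_e\dot l_v)=H_ev,\qquad E(\psi\dot l_v)=v.\tag{24}$$
Use the coordinates $\vartheta_0=\theta_0$ and $\vartheta_i=\theta_i(1-\lambda_i^\top\Sigma\lambda_i)^{-1/2}$. The law of $\xi$ depends only on $\vartheta_0$, and that of $Y_i$ given $\xi$ only on $\vartheta_i$. The score of each block is at most $C(1+|\xi|^2)$, by Mills' ratio and the separation of the thresholds.

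Take a unit vector $a$ supported on $I$. Vary only $\vartheta_0$ and the blocks $\vartheta_i$ that meet $I$, in such a way that $v=a$ on these blocks. This requires a bounded velocity in $\vartheta$. Thus $a^\top v=1$ and $E\dot l_v^2\le C_{|I|}$. By (24) and the Cauchy–Schwarz inequality, $\operatorname{Var}(a^\top\psi)\ge1/C_{|I|}$. As $\psi_I$ is bounded, the Lindeberg theorem gives the limit with covariance $n^{-1}H^{-1}JH^{-1}$.

The entries of (4) are $O\{(nk)^{-1}\}$, by the bound on $[M]_2$. Since $0\preceq H-J/P\preceq H$, the second term of (5) lies between $0$ and $P(n\nu T')^{-1}H^{-1}$. By Lemma 1, the entries of $PH^{-1}=A^{-1}\operatorname{diag}(\omega)^{-1}$ are $O(p)$. The entries of this term are therefore also $O\{(nk)^{-1}\}$, and both corrections are negligible. ∎

## Appendix B Starting Values and Constraints

**Proof of Proposition 1(a).** For each factor $f$, take three distinct items $a_f,a_f',a_f''$ from the set in Assumption 3, and let $x_f$ be the loading of $a_f$. We use the classical identities behind the three-indicator rule (see Anderson and Rubin, 1956):
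$$x_f^2\rho_{a_f'a_f''}=\rho_{a_fa_f'}\rho_{a_fa_f''},\qquad x_fx_{f'}\Sigma_{ff'}=\rho_{a_fa_{f'}},\qquad x_f(\Sigma\lambda_i)_f=\rho_{ia_f}.\tag{25}$$
Here $f\ne f'$ and $i\notin\{a_1,\dots,a_q\}$. Let $\mathcal P_i$ be the boundedly many pairs in (25) needed for block $i$, including all those in the first two identities.

Reflect $\theta\in\Theta$ so that $x_fx_f^*\ge0$ for every $f$. We have $|x_f^*|\ge\kappa$, $|\rho^*_{a_f'a_f''}|\ge\kappa^2$ and $\Sigma^*\succeq\kappa\,\mathrm{Id}$. Subtracting the identities at $\theta^*$ from those at $\theta$, in the order written, gives
$$|\theta_0-\theta_0^*|+|\lambda_i-\lambda_i^*|\le C\sum_{e\in\mathcal P_i}|\rho_e-\rho_e^*| .$$
Now choose the triples and $i$ uniformly at random. Each pair in $\mathcal P_i$ takes any given value with probability at most $C/P$. For some choice of triples, the mean over $i$ of the squared right side is therefore at most $C\operatorname{av}_0(\rho_e-\rho_e^*)^2$. This is Assumption 2.

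For the start, take the triples to be the markers. Estimate the thresholds from the marginal frequencies, and each required $\rho_e$ by matching cell $(1,1)$. Solve (25) with $x_f>0$, keeping only the free loadings. This uses at most $qp+3q\le2qp$ tables.

If the resulting $\Sigma$ is undefined or violates its constraint in $\Theta$, use the identity matrix. If an item block is undefined or violates its constraints, use zero loadings and equiprobable categories. Then $\theta^0\in\Theta$. When $\sum_{e\in\mathcal P_i}\epsilon_e$ is below a small constant, no default is used for blocks $0$ and $i$, and $\theta_i^0$ is a Lipschitz function of these tables. By boundedness, $|\theta_i^0-\theta_i^*|\le C\sum_{e\in\mathcal P_i}\epsilon_e$ holds in all cases. Thus $[\theta^0-\theta^*]_4\le Cn^{-1/2}$, and Markov's inequality gives (1). ∎

**Proof of Proposition 1(b).** Apply (19) up to the first time at which $|\tilde v_i^t|>r/4$. Optional stopping and the bound $x_t^2\le Cy_t$ give
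$$\Pr\Big(\max_{t\le T}|\tilde v_i^t|>\frac r4\Big)\le C\Big(y_0+\sum_{t\le T}\gamma_th_iy_{t-1}\Big)\le C\frac{h_i}h\Big(\frac1n+\frac{k^{1-\alpha}}{n^2}\Big).$$
The last step uses $\alpha>1/2$ and $\delta^2=O(1/n)$. Since $\sum_ih_i/h\le2p$, these probabilities sum to $O(p/n)$. Outside these events and the events $I_i=1$, whose probabilities sum to $O(p/n^2)$, no projection acts. ∎

## Appendix C The Lower Bound

The idea is to exchange responses to one item between respondents without changing any table that was read. Such exchanges move the PML estimate. Conditioning on unordered pairs in this way is a familiar device for anti-concentration inequalities of Kolmogorov–Rogozin type. Fix an item $i$. All bounds below are uniform in $i$, and $c,C$ depend only on $q,m,\kappa,\mu$.

### C.1 The contribution of one item

Let $F(x,y)$ be the coordinate of $A_i^{-1}E(\bar s_i\mid\xi=x,Y_i=y)$ that corresponds to $\lambda_{i\bullet}$. It is an average of bounded linear combinations of the functions $\Pr(Y_j=y'\mid\xi=x)$. Hence $F$ and its first two derivatives in $x$ are bounded.

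Replacing $Y_i$ by $1$ changes $\bar s_i$ by $O(1)$ and every other block of $\bar s$ by $O(1/p)$. By Lemma 1, $\psi_i-A_i^{-1}\bar s_i$ is therefore within $O(1/p)$ of a function of the other items. Given $(\xi,Y_i)$, the vector $\bar s_i$ is an average of $p-1$ independent bounded terms. So $\psi_{i\bullet}$ is the sum of $F(\xi,Y_i)$, a function of the other items, and an error of variance $O(1/p)$, which we may take to be centred.

Let $\mathcal G$ be generated by all factor scores $\xi_l$, all responses to the other items, and the random numbers of the procedure. By (2),
$$\sqrt n(\hat\lambda_{i\bullet}-\lambda_{i\bullet}^*)=X/\sqrt n+U+o_P(\sigma),\qquad X=\sum_{l=1}^nF(\xi_l,Y_{li}),\tag{26}$$
where $U$ is $\mathcal G$-measurable. Here we used $p^{-1/2}+n^{-1/2}=o(\sigma)$.

Let $\dot l$ be the complete-data score of $\lambda_{i\bullet}$. It is a function of $(\xi,Y_i)$ with bounded variance. Since neither the law of $\xi$ nor that of $Y_i$ depends on this loading, $E(\dot l\mid\xi)=E(\dot l\mid Y_i)=0$. By (24), $E\{F(\xi,Y_i)\dot l\}=1$. With $\varphi_y(x)=F(x,y)-F(x,1)$, we obtain
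$$1=\sum_yE\big[\{\varphi_y(\xi)-E\varphi_y(\xi)\}\mathbf 1(Y_i=y)\,\dot l\,\big]\le C\max_y\{\operatorname{Var}\varphi_y(\xi)\}^{1/2}.$$

Fix a maximising category $y^\circ$ and write $\varphi=\varphi_{y^\circ}$. The Gaussian Poincaré inequality gives $E|\nabla\varphi(\xi)|^2\ge c$. As $\nabla\varphi$ and $\nabla^2\varphi$ are bounded, there are a unit vector $d$ and a ball $\mathcal B$, of radius $c$ and with centre of norm at most $C$, such that
$$d^\top\nabla\varphi\ge c\quad\text{on }\mathcal B.\tag{27}$$
On $\mathcal B$, the density of $\xi$ and all conditional category probabilities are bounded below.

### C.2 Variation left by a few other items

For a set $S$ of at most $4k$ other items, let
$$V(S)=\min_g\sum_l\mathbf 1(\xi_l\in\mathcal B)\{\varphi(\xi_l)-g(Y_{lS})\}^2 .$$
We claim that, with probability tending to one,
$$\min_SV(S)\ge c\sigma^2n.\tag{28}$$
Each $g$ takes at most $R=m^{4k}$ values, which we may restrict to $[-C,C]$.

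*Case (a).* Integration along lines parallel to $d$, using (27), shows that $\Pr\{\xi\in\mathcal B,\varphi(\xi)\in\mathcal J\}\le C|\mathcal J|$ for every interval $\mathcal J$. Thus any $R$ intervals of half-width $c/R$, with $c$ small, carry at most a quarter of the probability of $\mathcal B$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, every such union of intervals misses $\varphi(\xi_l)$ for at least $n\Pr(\xi\in\mathcal B)/2$ respondents in $\mathcal B$. This gives (28) with $\sigma=1/R$.

*Case (b).* We use Le Cam's two-point argument. Take $x$ in the ball concentric with $\mathcal B$ of half its radius, and put $x'=x+\eta d$ with $\eta=c/\sqrt k$. The Kullback–Leibler divergence between the laws of $Y_S$ given $x$ and given $x'$ is at most $Ck\eta^2$. For small $c$, their total variation distance is therefore at most $1/2$. For any $g$,
$$E[\{\varphi(x)-g(Y_S)\}^2\mid\xi=x]+E[\{\varphi(x')-g(Y_S)\}^2\mid\xi=x']\ge\tfrac14\{\varphi(x)-\varphi(x')\}^2\ge c/k .$$
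Integrating over $x$ shows that each summand in $V(S)$, for fixed $g$, has mean at least $c/k$.

Round the values of $g$ to a grid whose mesh is a sufficiently small multiple of $1/k$. There are at most $p^{4k}(Ck)^R$ resulting choices of $(S,g)$. For each, Hoeffding's inequality bounds the probability that the sum falls below half its mean by $\exp(-cn/k^2)$. Since $R=n^{o(1)}$ and $k^3\log p=o(n)$, a union bound proves (28).

### C.3 Exchanging responses

Condition on a value of $\mathcal G$ for which (28) holds. The responses $Y_{li}$ are then independent. Let $S_i$ be the set of items $j$ for which the procedure reads table $\{i,j\}$.

Consider a possible transcript $\mathsf t$ of requests and answers in which $S_i=S$ and $|S|\le4k$. It is determined by the successive tables involving $i$, so there are at most $(4k+1)(n+1)^{4km^2}$ such transcripts. The transcript $\mathsf t$ occurs exactly when the responses to item $i$ produce the tables that it lists.

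Group the respondents with $\xi_l\in\mathcal B$ by their values of $Y_{lS}$. In a group of size $n'\ge2$, a random maximal matching has $\lfloor n'/2\rfloor$ couples. The expected value of $\{\varphi(\xi_l)-\varphi(\xi_{l'})\}^2$ for each couple is $2/(n'-1)$ times the group's sum of squared deviations. By (28), there is therefore a matching within groups, depending only on $\mathcal G$ and $\mathsf t$, such that
$$\sum_{\text{couples}}\{\varphi(\xi_l)-\varphi(\xi_{l'})\}^2\ge V(S)\ge c\sigma^2n .$$

Call a couple *free* if $\{Y_{li},Y_{l'i}\}=\{1,y^\circ\}$. Couples are free independently, each with probability at least $c$. By Hoeffding's inequality, the same sum over free couples is at least $c'\sigma^2n$, except with probability $\exp(-c\sigma^4n)$. In both cases of the theorem, these exceptional probabilities sum to $o(1)$ over all transcripts.

Now condition further on which couples are free and on all responses outside the free couples. Exchanging the two responses of a couple preserves every table $\{i,j\}$ with $j\in S$. The occurrence of $\mathsf t$ is thus determined by the conditioning, and on this event the output $\tilde\lambda_{i\bullet}$ is fixed. The orientations of the free couples remain independent, with probabilities bounded away from $0$ and $1$. Reversing one changes $X$ by $\pm\{\varphi(\xi_l)-\varphi(\xi_{l'})\}$.

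Outside the exceptional event, $X$ is therefore conditionally a constant plus a sum of independent bounded variables with total variance at least $c\sigma^2n$. By the Berry–Esseen theorem, it falls in any given interval of length $4\varepsilon\sigma\sqrt n$ with conditional probability at most $C\varepsilon+C/(\sigma\sqrt n)$. Summing over the disjoint transcript events and using (26), we get, for fixed $\varepsilon>0$,
$$\Pr\big(|S_i|\le4k,\ |\tilde\lambda_{i\bullet}-\hat\lambda_{i\bullet}|\le\varepsilon\sigma/\sqrt n\big)\le C\varepsilon+o(1).$$

Finally, $\sum_i|S_i|\le2kp$, so at least half of the items have $|S_i|\le4k$. Averaging over $i$ and taking $\varepsilon=1/(4C)$ proves Theorem 2. ∎
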